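\documentclass{article}

\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}

\title{\scshape A Sharp Memory--Noise Law for\\ Composable Finite-State Markov Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-state neuron can reproduce an activation function in isolation and still fail in a network, where its input spikes are correlated in time. We determine the memory needed to prevent this. Suppose a discrete-time neuron with $n$ states must have bias at most $\eps$ on every input with a prescribed bound on its spike-count fluctuations. For every non-affine $C^2$ activation, its worst-case noise gain is at least of order $1/(n^2\eps)$, whatever its transition rule. For $C^\infty$ activations, after affine rate scaling and for $n$ at least a fixed positive power of $1/\eps$, an explicit neuron attains gain $O(1+1/(n^2\eps))$. Bounded gain therefore costs $\Theta(\eps^{-1/2})$ states for sigmoid, softplus, and GELU, whereas ReLU needs $\Omega(\eps^{-1})$. The construction converts any fixed feedforward network with $C^\infty$ activations, using one neuron per unit, binary spikes, and no analog memory. With a window of $T$ steps and $n/T^{1/4}\to\infty$, the neurons add asymptotically no noise, and for independent Bernoulli inputs the output attains the Cram\'er--Rao bound at any fixed depth. The lower bounds concern neurons that must tolerate all inputs of a given noise level. They do not cover layers designed jointly around special spike statistics.
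\end{abstract}

\section{Introduction}
Rate-based ANN-to-SNN conversion replaces each unit by a spiking neuron with the right firing curve. \citet{jia2026} showed that finite-state Markov neurons can supply, to any accuracy, every continuous nonnegative monotone curve on a compact interval. Their theorem treats one neuron under constant input. In their deep experiments most of the remaining gap is assigned to finite-window sampling, and they leave its propagation through depth as a problem for future work. We study the question behind it: how much memory does a neuron need in order to compute its activation when its input comes from other neurons?

The right firing curve is not enough. Consider a two-state neuron that stores its previous input bit and fires when two consecutive bits equal one. On independent bits of rate $u$, it fires at rate exactly $u^2$. A second copy placed after it fires at rate $u^3$, while the intended rate is $u^4$. No choice of decoding window removes this error. The second neuron could reduce it by holding its stored bit for longer, but its output would then fluctuate more slowly and be noisier over a window.

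We show that every finite-state neuron faces this tradeoff, and we find its exact order. Keeping the bias below $\eps$ with $n$ states multiplies the worst-case spike-count variance by a factor of order $1+1/(n^2\eps)$. Well below $n=\eps^{-1/2}$, this factor compounds from layer to layer. Well above it, a neuron can pass on the fluctuations of its input and add almost none of its own.

The paper has four contributions:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item We prove the lower bound $1/(n^2\eps)$ on the noise gain for all non-affine $C^2$ activations and all finite-state neurons that must tolerate every input of a given noise level.
\item We construct a neuron that matches it for scaled $C^\infty$ activations, when $n\ge\eps^{-a}$ for any fixed $a>0$.
\item We prove an end-to-end conversion theorem for fixed smooth feedforward networks. It reaches the Cram\'er--Rao bound for independent Bernoulli inputs once $n/T^{1/4}\to\infty$.
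\item We show that, under the same tolerance requirement, ReLU needs at least quadratically more states than a smooth activation.
\end{enumerate}

\section{Related Work}
\paragraph{Conversion guarantees.}
Error analyses for integrate-and-fire conversion use the match between that neuron and ReLU \citep{rueckauer2017,deng2021}. More recent work treats other activations \citep{oh2024}, tracking of clipped-ReLU networks on streams \citep{oh2026}, and timing-independent evaluation of quantized networks \citep{yan2026}. These results do not optimize the number of internal states. \citet{jia2026} use few neuron states, and connect the neurons through real-valued synaptic traces. Here all memory is counted.

\paragraph{Correlated inputs.}
Finite-state activation circuits are standard in stochastic computing \citep{brown2001}, where their sensitivity to autocorrelation is well known \citep{baker2019}. Product-form networks avoid the problem for particular rate functions by using special dynamics and routing \citep{gelenbe1991}. We know of no earlier sharp bound on the memory that tolerance to input correlation requires.

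\paragraph{Finite memory and response.}
\citet{leighton1986} used the Markov chain tree theorem to show that $n$ states estimate a coin's bias with mean squared error of order $1/n$ at best; see \citet{berg2024} for later work. The same theorem limits the sensitivity and expressivity of kinetic schemes \citep{owen2023,floyd2024}. Those bounds concern a constant input. Our lower bound applies the idea to transient responses and combines it with a change of measure in the spirit of fluctuation--response inequalities \citep{dechant2020}.

\paragraph{Ingredients of the construction.}
A binomially distributed memory appears in \citet{leighton1986} and \citet{jia2026}. Correcting a rough estimate along a tangent is the one-step method of statistics \citep[Section 5.7]{vaart1998}, and its noiseless form is close to prospective rate coding \citep{haider2021}. Higher-order correction of Bernstein polynomials is classical \citep{micchelli1973}. We combine these devices and prove that the combination is optimal in order.

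\section{Composable Finite-State Neurons}
\subsection{Bias and noise gain}
Time is discrete. An \emph{$n$-state neuron} has a fixed initial law on at most $n$ states. At step $t$ it receives $X_t\in[0,1]$, and it draws its next state and an output $Y_t$ from a law that depends only on $X_t$ and its current state. Its random choices are independent of the input process. Our constructions have $Y_t\in\{0,1\}$. Our lower bounds allow any real outputs with finite second moments. They therefore cover signed spikes, bursts, and finite-state continuous-time Markov neurons driven by a binned spike train, with no limit on the internal rates.

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For $u\in[0,1]$ and $V\ge1$, let $\cX(u,V)$ be the class of inputs with
\begin{equation}
\Bigl\|\sum_{r=s+1}^{s+t}(X_r-u)\Bigr\|_4\le\sqrt{Vt}\qquad\text{for all }s\ge0,\ t\ge1.
\label{eq:class}
\end{equation}
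We call $u$ the rate and $V$ the noise level. Independent Bernoulli spikes of rate $u$ belong to $\cX(u,1)$.

A neuron \emph{implements $\phi$ with bias $\eps$ and gain $\Gamma\ge1$ at level $V$} if there is a finite warm-up time $t_0$ such that
\begin{equation}
\Bigl\|\frac1t\sum_{r=s+1}^{s+t}Y_r-\phi(u)\Bigr\|_2\le\eps+\sqrt{\frac{\Gamma V}{t}}
\label{eq:spec}
\end{equation}
for all $u\in[0,1]$, $X\in\cX(u,V)$, $s\ge t_0$, and $t\ge1$. Let $\Gamma^*_\phi(n,\eps,V)$ be the infimum of such $\Gamma\ge1$ over $n$-state neurons, with $\inf\emptyset=\infty$.

For the upper bound we need the tangent lines of $\phi$ to be valid firing probabilities:
\begin{equation}
h(y,z):=\phi(y)+\phi'(y)(z-y)\in(0,1)\qquad\text{for all }y,z\in[0,1].
\label{eq:tangent}
\end{equation}
Every $C^1$ activation satisfies this after the rate scaling $\phi\mapsto\frac12+\alpha\phi$ with small $\alpha>0$.

\begin{theorem}[Memory--noise law]
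\label{thm:law}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\phi\in C^2[0,1]$ is not affine, there is $c=c(\phi)>0$ such that, for all $n\ge1$, $\eps>0$, and $V\ge1$,
\[
\Gamma^*_\phi(n,\eps,V)\ge c\Bigl(1+\frac1{n^2\eps}\Bigr).
\]
\item If $\phi\in C^\infty[0,1]$ satisfies \eqref{eq:tangent} and $a>0$, there are $C,\eps_0>0$, depending only on $\phi$ and $a$, such that, for all $\eps\le\eps_0$, $n\ge\eps^{-a}$, and $V\ge1$,
\[
\Gamma^*_\phi(n,\eps,V)\le C\Bigl(1+\frac1{n^2\eps}\Bigr).
\]
The bound is attained with binary spikes and transition probabilities affine in the input.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:lower} and~\ref{app:upper} prove parts (a) and (b). The hard inputs in (a) are simple. They are Bernoulli trains whose rate, from some time on, switches at random between two nearby values.

\subsection{The tangent neuron}
\label{sec:neuron}
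The neuron has integer parameters $N,R\ge1$ and a refresh probability $\omega$. It stores a count $K_t\in\{0,\dots,N\}$ and an accumulator $A_t\in\{0,\dots,R-1\}$, both initially zero, so it has $(N+1)R$ states. Think of $K_t$ as the number of ones among $N$ binary cells. Step $t$ has three parts.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Set $p_t=(1-X_t)f_0(K_{t-1}/N)+X_tf_1(K_{t-1}/N)$.
\item Round $Rp_t$ at random to an adjacent integer, without bias, and add it to the accumulator. If the total reaches $R$, spike and subtract $R$.
\item Independently for each cell, with probability $\omega$, overwrite it by a fresh Bernoulli$(X_t)$ bit.
\end{enumerate}
The law of the new count depends only on $K_{t-1}$ and $X_t$, so the cells need not be stored. For $R=1$ the neuron simply fires with probability $p_t$.

For $e\in\{0,1\}$, the function $f_e$ is the tangent value $h_e=h(\cdot,e)$ with a correction for the binomial spread of $K_t$. Let $B_N$ be the Bernstein operator. For a fixed order $k\ge1$, Lemma~\ref{lem:debias} provides $f_e$ with
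\begin{equation}
\|f_e-h_e\|_\infty\le C/N,\qquad \|B_Nf_e-h_e\|_\infty\le CN^{-k}.
\label{eq:debias}
\end{equation}
For $k=2$ one can take $f_e(y)=h_e(y)-y(1-y)h_e''(y)/(2N)$.

The stored estimate $K_t/N$ has a sampling error of order $N^{-1/2}$, which persists for about $1/\omega$ steps. Evaluating the tangent at the current input cancels this error to first order. The remainder has size $1/N$ and contributes variance $1/(N^2\omega)$ per step. Input fluctuations cause a bias of order $V\omega$. The next result makes both statements precise.

\begin{proposition}[Linear response]
\label{prop:linear}
Let $\phi\in C^\infty[0,1]$ satisfy \eqref{eq:tangent}, and fix $q\ge2$ and $k\ge1$. There are $C,N_0$, depending only on $\phi,q,k$, with the following property. Let $N\ge N_0$, $R\ge1$, $V\ge1$, $0<\beta\le\frac12$, and $\omega=\beta/V$. Suppose that, for some $u\in[0,1]$,
\begin{equation}
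\Bigl\|\sum_{r=s+1}^{s+t}(X_r-u)\Bigr\|_{2q}\le\sqrt{Vt}+\sqrt\beta\,t\qquad(s\ge s_0,\ t\ge1).
\label{eq:hyp}
\end{equation}
Then, for $s\ge s_0+\omega^{-1}\log(1/\omega)$ and $t\ge1$,
\begin{equation}
\Bigl\|\sum_{r=s+1}^{s+t}\bigl[Y_r-\phi(u)-\phi'(u)(X_r-u)\bigr]\Bigr\|_q
\le C(\beta+N^{-k})\,t+C\vartheta\sqrt{Vt}+1,
\label{eq:linear}
\end{equation}
where
\[
\vartheta=\frac1{N\sqrt\beta}+\sqrt\beta+\frac1{\sqrt N}+\frac1R.
\]
\end{proposition}

The input need not be stationary, mixing, or Markov. This is why the estimate can be applied again at the next layer.

\subsection{Rate scaling and decoding in a network}
\label{sec:network}
Fix a feedforward ANN
\[
a^0=x\in[0,1]^d,\qquad a^\ell=\phi_\ell(W^\ell a^{\ell-1}+b^\ell),\qquad F(x)=a^L,
\]
with arbitrary real weights and activations $\phi_\ell\in C^\infty(\mathbb R)$. Let $Y^\ell_t$ be the binary spike vector of layer $\ell$. Decode it as $\widehat a^0_t=Y^0_t$ and $\widehat a^\ell_t=(Y^\ell_t-\frac12)/\alpha_\ell$ for $\ell\ge1$.

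The constants are chosen layer by layer. Take $D_\ell>0$ so that every coordinate of $W^\ell\widehat a^{\ell-1}_t+b^\ell$ lies in $[-D_\ell,D_\ell]$ for all spike patterns. Each unit becomes a tangent neuron, with independent randomness, whose input and target curve are
\[
X^\ell_t=\frac12+\frac{W^\ell\widehat a^{\ell-1}_t+b^\ell}{2D_\ell},
\qquad u\mapsto\frac12+\alpha_\ell\,\phi_\ell\bigl(D_\ell(2u-1)\bigr).
\]
Here $\alpha_\ell>0$ is small enough for \eqref{eq:tangent}. Spikes are broadcast along the edges of the ANN, and synapses store nothing. After a warm-up, we average $\widehat a^L_t$ over $T$ steps to obtain $\widehat F_T$. Write $\bar x_T$ for the average of $Y^0_t$ over the same steps.

\section{Results}
\subsection{Smooth feedforward networks convert, and enough memory removes the added noise}

\begin{theorem}[Deep conversion]
\label{thm:network}
Fix an ANN as in Section~\ref{sec:network} and a constant $C_0$. Assume that each input train satisfies $\|\sum_{r=s+1}^{s+t}(Y^0_{r,i}-x_i)\|_q\le C_0\sqrt t$ for all $s,t$, where $q=2^{L+1}$. The trains may depend on each other. The following hold uniformly over $x\in[0,1]^d$ and over such inputs.
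\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Fix $a>0$. For small $\eps$ and $n\ge\eps^{-a}$, there is a conversion with $n$-state neurons such that $\|\widehat F_T-F(x)\|_2\le\eps$ whenever
\[
T\ge C\,\eps^{-2}\Bigl(1+\frac1{n^2\eps}\Bigr)^{L}.
\]
The warm-up is at most the right-hand side, and $C$ depends only on the ANN, $C_0$, and $a$.
\item If $n_T/T^{1/4}\to\infty$, there are conversions with $n_T$-state neurons and warm-up $O(\sqrt T\log^2T)$ such that
\[
\bigl\|\widehat F_T-F(x)-DF(x)(\bar x_T-x)\bigr\|_2=o(T^{-1/2}).
\]
In particular, for independent Bernoulli input spikes,
\begin{equation}
T\,\E|\widehat F_T-F(x)|^2\longrightarrow\sum_{i=1}^dx_i(1-x_i)\,|\partial_iF(x)|^2.
\label{eq:crb}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:network}. For $x\in(0,1)^d$, the limit in \eqref{eq:crb} is the Cram\'er--Rao bound. By the local asymptotic minimax theorem \citep[Theorem 8.11]{vaart1998}, no procedure that sees the same input spikes does better uniformly near $x$, even with unlimited memory. The limit depends only on the function $F$. Depth, width, and weight norms affect only the speed of convergence.

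\subsection{The memory threshold and the depth exponent are sharp for layerwise guarantees}
Part (b) rests on each neuron responding linearly to input fluctuations. The memory threshold for this property is exactly $T^{1/4}$.

\begin{corollary}[Threshold for adding no noise]
\label{cor:threshold}
Let $\phi\in C^\infty[0,1]$ be non-affine and satisfy \eqref{eq:tangent}. The following are equivalent as $T\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $n_T/T^{1/4}\to\infty$.
\item There are $n_T$-state neurons and numbers $\eta_T\to0$ such that, for all $u$, all $X\in\cX(u,1)$, and all windows of length $t\le T$ after a finite warm-up, the left side of \eqref{eq:linear} with $q=2$ is at most $1+\eta_T\sqrt t$.
\end{enumerate}
\end{corollary}

Next consider a chain of fixed, non-affine $C^2$ rate curves $\phi_1,\dots,\phi_L$. A \emph{layerwise design} consists of levels $1=V_0\le\dots\le V_L$ and $n$-state neurons, where neuron $\ell$ implements $\phi_\ell$ with bias $\eps$ and gain $V_\ell/V_{\ell-1}$ at level $V_{\ell-1}$. Thus each neuron tolerates the noise level allowed to its predecessor. The guaranteed sampling error falls to $\eps$ at the window $V_L/\eps^2$. Applying Theorem~\ref{thm:law}(a) to each layer gives the following.

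\begin{corollary}[Compounding with depth]
\label{cor:depth}
Every layerwise design satisfies
\[
V_L/\eps^2\ge c\,\eps^{-2}\Bigl(1+\frac1{n^2\eps}\Bigr)^L,
\]
where $c>0$ depends only on $\phi_1,\dots,\phi_L$.
\end{corollary}

This matches Theorem~\ref{thm:network}(a). With a bounded number of states, the window that such a design can guarantee is at least of order $\eps^{-(L+2)}$.

\begin{remark}
Corollary~\ref{cor:depth} bounds what can be guaranteed one layer at a time from rates and noise levels. It is not a lower bound on the error of every individual network. A design that controls the full law of each hidden spike train may do better.
\end{remark}

\subsection{ReLU needs more states than sigmoid or softplus}

\begin{theorem}[Cost of a kink]
\label{thm:kink}
Suppose that, near some $u_0\in(0,1)$, $\phi$ is continuous and affine on each side of $u_0$, with different slopes. Then there is $c=c(\phi)>0$ such that, for all $n\ge1$, $\eps>0$, and $V\ge1$,
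\[
\Gamma^*_\phi(n,\eps,V)\ge c\Bigl(1+\frac1{n\eps}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. At bounded gain, ReLU and clipped ReLU need $\Omega(1/\eps)$ states when a kink lies inside the operating range. Scaled sigmoid, softplus, and GELU need $\Theta(\eps^{-1/2})$. For worst-case accuracy on noisy spike inputs, the activation most used in conversion is thus the more expensive one in memory.

\section{Discussion}
Fitting a stationary curve does not by itself control the error of a converted network. A quadratic curve can be exact with two states on independent input, yet it needs order $\eps^{-1/2}$ states to meet \eqref{eq:spec} with bounded gain. The construction suggests a design rule. The slow internal state should select a tangent line, and the current input should drive the spikes along that line. At noise level $V$ and target bias $\eps$, the memory should last about $V/\eps$ steps.

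The results have limits. The network statements are asymptotic for a fixed feedforward ANN, and their constants can grow at least exponentially with depth, in particular through the scales $\alpha_\ell$. The code uses a baseline rate of $\frac12$, so we make no claim about synaptic operations or energy at practical accuracies. In Theorem~\ref{thm:network}, the transition probabilities depend on the weighted input non-affinely. Recurrent networks are not covered, because a neuron's input then depends on its own random choices. For kinks we prove only the lower bound.

\section{Conclusion}
For smooth non-affine activations, and in the range covered by Theorem~\ref{thm:law}, tolerance to input correlation costs a noise gain of order $1+1/(n^2\eps)$. The tangent neuron attains this order. With slightly more than $T^{1/4}$ states per neuron, it converts any fixed smooth feedforward network with asymptotically optimal sampling error on independent Bernoulli inputs.

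\section*{Reproducibility Statement}
The paper contains no experiments. Sections~\ref{sec:neuron} and~\ref{sec:network} specify the construction, and the appendices contain the proofs. The main external tools are the matrix-forest theorem, two martingale moment inequalities, and tensorization of maximal correlation. Each is stated where it is used.

\appendix

\section{Lower Bounds for Arbitrary Finite-State Neurons}
\label{app:lower}
We feed the neuron blocks of random length, with rate $u+\delta$ or $u-\delta$ in each block. A neuron that followed the block rate would have bias $\frac12\Delta\phi(u)$, where
\[
\Delta f(u)=f(u+\delta)-2f(u)+f(u-\delta).
\]
To cancel this bias, its output must depend substantially on its state at the start of a block. We show that with few states this dependence forces a large variance.

Fix an $n$-state neuron that satisfies \eqref{eq:spec}, and put $\sigma=\sqrt{\Gamma V}$. Fix a compact interval $J\subset(0,1)$. Until the final proofs of this appendix, constants depend only on $J$.

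\subsection{Reduction to two exponential families}
Under independent Bernoulli$(v)$ input, the state has transition matrix $P_v=(1-v)P_0+vP_1$. For $0<\omega<1$, let $G$ be geometric on $\{1,2,\dots\}$ with mean $1/\omega$, and put $M_v=\E[P_v^G]$. Let $\pi_v$ be the Abel limit of the state laws $\mu_0P_v^s$, where $\mu_0$ is the initial law. It is stationary for $P_v$ and for $M_v$.

A \emph{Bernstein family} is a family of laws on $\{0,\dots,n\}$ of the form
\[
p_v(j)\propto z_jv^j(1-v)^{n-j},\qquad 0<v<1,
\]
with fixed $z_j\ge0$, not all zero.

\begin{lemma}
\label{lem:forest}
There are Bernstein families $p_v$ and $p^\circ_v$, and stochastic matrices $Q_i$ and $Q^\circ$ independent of $v$, such that $M_v(i,\cdot)=p_vQ_i$ for every state $i$, and $\pi_v=p_v^\circ Q^\circ$.
\end{lemma}

\begin{proof}
For $\tau>0$, give each edge $i\to i'$ with $i\ne i'$ the weight $\tau P_v(i,i')$. Consider spanning forests whose edges point toward the roots, weighted by the product of their edge weights. The matrix-forest theorem \citep{chebotarev2002} states that entry $(i,i')$ of $(I+\tau(I-P_v))^{-1}$ is the weight of the forests in which $i$ has root $i'$, divided by the weight of all forests.

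A forest has at most $n-1$ edges, and each edge weight is a nonnegative combination of $v$ and $1-v$. With $\tau=(1-\omega)/\omega$ we have $M_v=(I+\tau(I-P_v))^{-1}P_v$. Multiplying terms by powers of $v+(1-v)$ gives
\[
M_v(i,i')=\frac{\sum_jz_j(i,i')\,v^j(1-v)^{n-j}}{\sum_jz_j\,v^j(1-v)^{n-j}},
\]
with nonnegative coefficients and a denominator independent of $i$. Rows sum to one, so $\sum_{i'}z_j(i,i')=z_j$. Set $Q_i(j,i')=z_j(i,i')/z_j$ when $z_j>0$, and choose the other rows arbitrarily.

Finally, $\pi_v=\lim_{\tau\to\infty}\mu_0(I+\tau(I-P_v))^{-1}$. The limit retains the forests of positive weight with the most edges. This set is the same for all $v\in(0,1)$, so the same argument applies.
\end{proof}

For a signed measure $\xi$ supported on the support of a law $p$, put $|\xi|_p^2=\sum_j\xi(j)^2/p(j)$. Cauchy--Schwarz gives, for any stochastic matrix $Q$,
\begin{equation}
|\xi Q|_{pQ}\le|\xi|_p.
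\label{eq:dpi}
\end{equation}
The mean $\mu(v)$ of a Bernstein family is nondecreasing and lies in $[0,n]$. Call $[u_0-H,u_0+H]\subset J$ \emph{regular} for the family if $\mu(u_0+H)-\mu(u_0-H)\le1/H$.

\begin{lemma}
\label{lem:regular}
There are $c_0\in(0,\frac12]$ and $C$ such that the following holds on every regular interval. Put $I_0=[u_0-c_0H,u_0+c_0H]$. For $v,v'\in I_0$,
\[
|\partial_{v'}^{\,l}p_{v'}|_{p_v}\le CH^{-l}\qquad(l=0,1,2).
\]
If $v\pm\delta\in I_0$, then $\frac12(p_{v+\delta}+p_{v-\delta})\ge\frac14p_v$ pointwise.
\end{lemma}

\begin{proof}
The natural parameter is $\theta(v)=\log(v/(1-v))$. On $J$ we have $4\le\theta'\le C$ and $|\theta''|\le C$. If $|v-u_0|\le H/2$ and $|a|\le2H$, then $\theta(v)+a$ is the parameter of a point in the regular interval. Integrating the mean with respect to $\theta$ therefore gives
\begin{equation}
0\le\log\E_{p_v}e^{a(j-\mu(v))}\le|a|/H.
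\label{eq:mgf}
\end{equation}
With $y=H|j-\mu(v)|$, it follows that $\E_{p_v}e^{2y}\le2e^2$ and $\Var_{p_v}(j)\le CH^{-2}$.

Choose $c_0$ so that $a=\theta(v')-\theta(v)$ satisfies $|a|\le H/2$ for $v,v'\in I_0$. By \eqref{eq:mgf},
\[
e^{-1/2}e^{a(j-\mu(v))}\le p_{v'}(j)/p_v(j)\le e^{y/2}.
\]
For each $j$, one of the choices $v'=v\pm\delta$ has $a(j-\mu(v))\ge0$. This proves the last claim.

The first two derivatives of $p_{v'}(j)$, divided by $p_{v'}(j)$, are
\[
\theta'\,(j-\mu(v'))\quad\text{and}\quad
(\theta')^2\bigl[(j-\mu(v'))^2-\Var_{p_{v'}}(j)\bigr]+\theta''\,(j-\mu(v')).
\]
Since $|\mu(v')-\mu(v)|\le1/H$, we obtain $|\partial^lp_{v'}(j)|/p_v(j)\le CH^{-l}(1+y)^2e^{y/2}$. Square and take the expectation under $p_v$.
\end{proof}

\subsection{The test inputs}
Let $\delta\le1/24$, let $u\pm\delta\in J$, and set
\begin{equation}
\omega=144\,\delta^2/V,\qquad\text{so that}\qquad\sigma\sqrt\omega=12\,\delta\sqrt\Gamma.
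\label{eq:omega}
\end{equation}
Fix $\omega'\in[\omega/2,\omega]$ and a time $s$. Put $\xi_r=0$ for $r\le s$, and let $\xi_{s+1}$ be a uniform sign. After each step from $s+1$ on, redraw the sign uniformly with probability $\omega'$. Given $\xi$, let the $X_r$ be independent Bernoulli$(u+\delta\xi_r)$ bits. We call this the \emph{switching input}.

It belongs to $\cX(u,V)$. Indeed, a sum of $t$ independent centered Bernoulli variables has fourth moment at most $3t^2/16+t/24\le t^2/4$. For $s<r_1\le r_2\le r_3\le r_4$,
\[
\E[\xi_{r_1}\xi_{r_2}\xi_{r_3}\xi_{r_4}]=(1-\omega')^{(r_2-r_1)+(r_4-r_3)},
\]
so a sum of $t$ consecutive $\xi_r$ has fourth moment at most $24(t/\omega')^2\le96(t/\omega)^2$. The norm in \eqref{eq:class} is thus at most $(2^{-1/2}+96^{1/4}/12)\sqrt{Vt}\le\sqrt{Vt}$.

The mean squared error over steps $s+1,\dots,s+t$ is a linear function of the state law $\mu_0P_u^s$. We may therefore take the Abel limit in $s$ in \eqref{eq:spec}. Relabeling time, we find that the neuron started from $\pi_u$ satisfies
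\begin{equation}
\Bigl\|\sum_{r=1}^t(Y_r-\phi(u))\Bigr\|_2\le\eps t+\sigma\sqrt t\qquad(t\ge1).
\label{eq:start}
\end{equation}
This holds for the switching input and for independent Bernoulli$(u)$ input.

Under Bernoulli$(v)$ input, with $G$ independent of everything else, define the block error from state $i$ by
\[
e_v(i)=\omega\,\E_i\sum_{r=1}^G(Y_r-\phi(v)).
\]
By stationarity, $\pi_ve_v$ is the stationary output rate minus $\phi(v)$. Letting $t\to\infty$ in \eqref{eq:start} bounds this number. Jensen's inequality and \eqref{eq:start} at $t=G$, with $\E G^2\le2/\omega^2$, bound the second moment. We get
\begin{equation}
|\pi_ve_v|\le\eps,\qquad\|e_v\|_{L^2(\pi_v)}\le\sqrt2\,\eps+\sigma\sqrt\omega.
\label{eq:blockerror}
\end{equation}

\subsection{From long windows to a single block}
Applied to one block, \eqref{eq:start} bounds the bias only by the noise level $\sigma\sqrt\omega$. The next lemma improves this by a factor $\chi$. It uses the fact that the states at the block boundaries look almost the same with and without switching.

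\begin{lemma}
\label{lem:block}
Put $\bar M=\frac12(M_{u+\delta}+M_{u-\delta})$. Suppose that $0<\chi\le\frac12$ and $|M_u(i,\cdot)-\bar M(i,\cdot)|_{\bar M(i,\cdot)}\le\chi$ for every state $i$. Then
\[
\bigl|\Delta\phi(u)+\pi_ue_{u+\delta}+\pi_ue_{u-\delta}\bigr|\le10\,\eps+10\,\chi\sigma\sqrt\omega.
\]
\end{lemma}

\begin{proof}
Start from $\pi_u$ and run an infinite sequence of blocks. Their lengths are independent copies of $G$, and their rates are independent uniform choices from $u\pm\delta$. Let $S_0,S_1,\dots$ be the states at the block boundaries. They form a Markov chain with kernel $\bar M$. Let $\Xi_l$ be the sum of $Y_r-\phi(u)$ over block $l$. Then
\begin{equation}
2\omega\,\E\Xi_1=\Delta\phi(u)+\pi_ue_{u+\delta}+\pi_ue_{u-\delta}.
\label{eq:firstblock}
\end{equation}

For real $k\ge2$, let $\nu$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $k$, and put $U=\Xi_1+\dots+\Xi_\nu$. The first $\nu$ blocks can also be generated as follows. After each step, toss two independent coins. One stops the run, with probability $\omega/k$. The other redraws the sign, with probability $\omega'$, where $(1-\omega/k)(1-\omega')=1-\omega$. Then $\omega'\in[\omega/2,\omega]$, and the run is a switching input stopped at an \emph{independent} geometric time of mean $k/\omega$. Hence \eqref{eq:start} gives
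\begin{equation}
\|U\|_2\le\sqrt2\,\eps k/\omega+\sigma\sqrt{k/\omega}.
\label{eq:U}
\end{equation}
For $k=2$ the event $\nu=1$ has probability $\frac12$, so
\begin{equation}
\omega\|\Xi_1\|_2\le4\eps+2\sigma\sqrt\omega.
\label{eq:Xi}
\end{equation}

Now take $k=1/(2\chi^2)\ge2$, and define
\[
\Lambda=\prod_{l=1}^\nu\frac{M_u(S_{l-1},S_l)}{\bar M(S_{l-1},S_l)},\qquad
\gamma(i,i')=\E[\Xi_1\mid S_0=i,\ S_1=i'].
\]
The two kernels have the same support by Lemma~\ref{lem:forest}. Each factor of $\Lambda$ has conditional second moment at most $1+\chi^2$. Therefore
\[
\E\Lambda^2\le\E(1+\chi^2)^\nu=\frac{1+\chi^2}{1-(k-1)\chi^2}\le3.
\]
Given $\nu$ and all the boundary states, $\Xi_l$ has mean $\gamma(S_{l-1},S_l)$. Weighting by $\Lambda$ turns the boundary states into the stationary chain with kernel $M_u$. Thus $\E[\Lambda U]=kg$, where
\[
g=\sum_{i,i'}\pi_u(i)M_u(i,i')\gamma(i,i').
\]
Cauchy--Schwarz and \eqref{eq:U} give $\omega|g|\le\sqrt6\,(\eps+\chi\sigma\sqrt\omega)$.

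The mean $\E\Xi_1$ is the same sum with $\bar M$ in place of $M_u$. A second use of Cauchy--Schwarz gives $|\E\Xi_1-g|\le\chi\|\Xi_1\|_2$. With \eqref{eq:Xi}, we obtain $\omega|\E\Xi_1|\le5\eps+5\chi\sigma\sqrt\omega$. Now apply \eqref{eq:firstblock}.
\end{proof}

\subsection{Curvature forces noise}
Fix a smooth probability density $w_0$ supported in $[-\frac12,\frac12]$, with $w_0\ge1$ on $[-\frac14,\frac14]$. Put $w(u)=(c_0H)^{-1}w_0((u-u_0)/(c_0H))$.

\begin{lemma}
\label{lem:key}
There are $c_1\in(0,c_0/4]$ and $C_1$ with the following property. Let $0<\delta\le c_1H$ and define $\omega$ by \eqref{eq:omega}. If $[u_0-H,u_0+H]\subset J$ is regular for both families in Lemma~\ref{lem:forest}, then
\begin{equation}
\Bigl|\int w(u)\,\Delta\phi(u)\,du\Bigr|\le C_1\Bigl(\eps+\sqrt\Gamma\,\frac{\delta^3}{H^2}\Bigr).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Every parameter value used below is within $2\delta$ of the support of $w$, and hence lies in $I_0$. For $u$ in that support, put $\bar p=\frac12(p_{u+\delta}+p_{u-\delta})$. Lemma~\ref{lem:regular} and Taylor's formula give
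\[
|p_u-\bar p|_{\bar p}\le2\,|p_u-\bar p|_{p_u}\le C\delta^2/H^2=:\chi.
\]
Choose $c_1$ so that $\chi\le\frac12$ and $\delta\le1/24$. By Lemma~\ref{lem:forest} and \eqref{eq:dpi}, the hypothesis of Lemma~\ref{lem:block} holds.

Integrate the conclusion of that lemma against $w$. A change of variables gives
\[
\int w(u)\,\pi_u(e_{u+\delta}+e_{u-\delta})\,du
=2\int w(v)\,\pi_ve_v\,dv+\int\Delta(w\pi)(v)\,e_v\,dv,
\]
where $(w\pi)(v)=w(v)\pi_v$. The first term is at most $2\eps$ in absolute value, by \eqref{eq:blockerror}. For the second, combine $|w^{(l)}|\le CH^{-1-l}$ with Lemma~\ref{lem:regular} for $p^\circ$ and with \eqref{eq:dpi}. This gives
\[
|\Delta(w\pi)(v)|_{\pi_v}\le C\delta^2/H^3.
\]
The integrand vanishes outside $I_0$, which has length at most $H$. By Cauchy--Schwarz and \eqref{eq:blockerror}, the second term is at most $C(\delta^2/H^2)(\eps+\sigma\sqrt\omega)$ in absolute value. Collect the terms and substitute $\sigma\sqrt\omega=12\delta\sqrt\Gamma$.
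\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
Choose $J$ so that $\phi''$ has constant sign and $|\phi''|\ge\kappa>0$ on $J$. Set
\[
H=\frac{|J|}{2\lceil\sqrt n\rceil},\qquad\delta^2=\frac{2C_1\eps}{\kappa}.
\]
If $\delta>c_1H$, then $n^2\eps\ge n\eps\ge c$, and the claim follows from $\Gamma\ge1$.

Otherwise, define $\omega$ by \eqref{eq:omega} and split $J$ into $\lceil\sqrt n\rceil$ intervals of length $2H$. The sum of the means of the two families increases by at most $2n$ over $J$. On one of the intervals it therefore increases by at most $2\lceil\sqrt n\rceil\le1/H$. That interval is regular for both families.

The left side of \eqref{eq:key} is at least $\kappa\delta^2$. By the choice of $\delta$, we get $\kappa\delta^2/2\le C_1\sqrt\Gamma\,\delta^3/H^2$. Hence
\[
\Gamma\ge\frac{\kappa^2H^4}{4C_1^2\delta^2}\ge\frac{c}{n^2\eps}.
\]
Together with $\Gamma\ge1$, this proves the claim.
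\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
Center $J$ at $u_0$, with $\phi$ affine on each half, and let $\kappa>0$ be the size of the jump in slope. Set $H=|J|/(2n)$ and $\delta^2=2C_1\eps H/\kappa$. If $\delta>c_1H$, then $n\eps\ge c$, and the claim follows from $\Gamma\ge1$.

Otherwise apply Lemma~\ref{lem:key}. The interval $[u_0-H,u_0+H]$ is regular for every Bernstein family, because $n\le1/H$. On the support of $w$, the difference $\Delta\phi(u)$ has constant sign and absolute value $\kappa(\delta-|u-u_0|)_+$. So the left side of \eqref{eq:key} is at least $\kappa\delta^2/H$. It follows that $\Gamma\ge\kappa^2H^2/(4C_1^2\delta^2)\ge c/(n\eps)$.
\end{proof}

\section{Analysis of the Tangent Neuron}
\label{app:upper}
In this appendix constants depend only on $\phi$, $q$, and $k$. Recall that $B_Ng(y)=\E g(K/N)$ for $K\sim\operatorname{Binomial}(N,y)$.

\begin{lemma}
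\label{lem:debias}
There are functions $f_0,f_1$ satisfying \eqref{eq:debias}. For large $N$ they take values in $[0,1]$.
\end{lemma}

\begin{proof}
For $j\ge1$, the moment $\E(K/N-y)^j$ is a polynomial in $y$ and $1/N$ that vanishes at $1/N=0$. The moment of order $2k$ is $O(N^{-k})$. Taylor's formula therefore gives, for smooth $g$,
\[
B_Ng=g+\sum_{i=1}^{k-1}N^{-i}\mathcal D_ig+O(N^{-k}),
\]
where the $\mathcal D_i$ are differential operators with polynomial coefficients. Put $g_0=h_e$ and $g_i=-\sum_{j=1}^i\mathcal D_jg_{i-j}$. Then $f_e=\sum_{i<k}N^{-i}g_i$ satisfies \eqref{eq:debias}. The last claim follows from \eqref{eq:tangent} and compactness.
\end{proof}

We use two inequalities of \citet{burkholder1973}. For martingale differences $d_j$ and $q\ge2$,
\begin{align}
\Bigl\|\sum d_j\Bigr\|_q&\le C_q\Bigl(\sum\|d_j\|_q^2\Bigr)^{1/2},\label{eq:burk}\\
\Bigl\|\sum d_j\Bigr\|_q&\le C_q\Bigl\|\sum\E[d_j^2\mid\cF_{j-1}]\Bigr\|_{q/2}^{1/2}+C_q\Bigl(\sum\|d_j\|_q^q\Bigr)^{1/q}.\label{eq:rosen}
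\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Sums over $r$ run from $s+1$ to $s+t$ unless stated otherwise. Define the filtered input by
\[
m_0=0,\qquad m_r=(1-\omega)m_{r-1}+\omega X_r.
\]
Given the whole input $X$, the cells $Z^1_r,\dots,Z^N_r$ are independent and identically distributed Markov chains with mean $m_r$. In particular, $K_r$ is conditionally $\operatorname{Binomial}(N,m_r)$. Put $\eta_r=K_r/N-m_r$.

Taylor's formula and \eqref{eq:debias} give
\begin{equation}
p_r=h(m_{r-1},X_r)+c_r\eta_{r-1}+\rho_r,\qquad c_r=\phi''(m_{r-1})(X_r-m_{r-1}),
\label{eq:split}
\end{equation}
where
\begin{equation}
|\rho_r|\le C(\eta_{r-1}^2+1/N),\qquad|\E[\rho_r\mid X]|\le CN^{-k}.
\label{eq:rho}
\end{equation}
We first estimate the filter. We then bound the three terms in \eqref{eq:split} and the rounding error $Y_r-p_r$.

\paragraph{The filter.}
Let $G$ be an auxiliary geometric variable with $\Pr(G>i)=(1-\omega)^i$, and write $\E_G$ for averaging over it. Then
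\[
m_r-u=(1-\omega)^{r-s_0}(m_{s_0}-u)+\omega\,\E_G\sum_{0\le i<\min(G,\,r-s_0)}(X_{r-i}-u).
\]
For $r\ge s$ the first term is at most $\omega\le\sqrt\beta$ in absolute value. By \eqref{eq:hyp}, the second has $L^{2q}$ norm at most $\omega(\sqrt{V/\omega}+\sqrt\beta/\omega)=2\sqrt\beta$. Also $(m_r-m_{r-1})/\omega=(X_r-u)-(m_{r-1}-u)$. Hence, for $j\ge s$ and $l\ge1$,
\begin{equation}
\|m_j-u\|_{2q}\le3\sqrt\beta,\qquad\omega^{-1}\|m_{j+l}-m_j\|_{2q}\le\sqrt{Vl}+4\sqrt\beta\,l.
\label{eq:filter}
\end{equation}

\paragraph{The tangent term.}
Let $\psi(y)=\phi(y)-\phi(u)-\phi'(u)(y-u)$. Then
\begin{align*}
h(m_{r-1},X_r)-\phi(u)-\phi'(u)(X_r-u)
&=\psi(m_{r-1})+\psi'(m_{r-1})(X_r-m_{r-1})\\
&=\psi(m_{r-1})+\frac{\psi(m_r)-\psi(m_{r-1})}{\omega}+O(\omega).
\end{align*}
The middle term telescopes. We have $|\psi(y)|\le C(y-u)^2$ and
\[
|\psi(y)-\psi(y')|\le C(|y-u|+|y'-u|)\,|y-y'|.
\]
By \eqref{eq:filter}, H\"older's inequality, and $\omega\le\beta$, the sum over $r$ has $L^q$ norm at most
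\begin{equation}
C\beta t+C\sqrt\beta\,\sqrt{Vt}.
\label{eq:term1}
\end{equation}

\paragraph{The first-order memory error.}
Given $X$, the sum $\sum_rc_r\eta_{r-1}$ is the average of $N$ independent centered copies of
\[
\Sigma=\sum_rc_r(Z^1_{r-1}-m_{r-1}).
\]
By \eqref{eq:burk}, its $L^q$ norm is at most $CN^{-1/2}\|\Sigma\|_q$.

Put $\zeta_j=Z^1_j-(1-\omega)Z^1_{j-1}-\omega X_j$. These are martingale differences for the filtration generated by all of $X$ and the past of the cell. We have $|\zeta_j|\le1$, and $|\zeta_j|\le\omega$ unless the cell is refreshed. So their conditional absolute moments of orders $2$ and $q$ are at most $2\omega$. Solving the recursion for $Z^1_r-m_r$ gives
\[
\Sigma=\sum_{j=1}^{s+t-1}\zeta_jg_j,\qquad g_j=\sum_{r=\max(j,s)+1}^{s+t}(1-\omega)^{r-1-j}c_r.
\]

Since $c_r=\omega^{-1}(\phi'(m_r)-\phi'(m_{r-1}))+O(\omega)$, the bound \eqref{eq:filter} shows that a sum of $l$ consecutive $c_r$ in the window has $L^q$ norm at most $C(\sqrt{Vl}+\sqrt\beta\,l)$. For $j\ge s$, the weight $g_j$ is the $\E_G$-average of such sums with $l=\min(G,s+t-j)$. Put $\tau=\min(t,1/\omega)$. Then $\E_Gl\le\tau$ and $\sqrt\beta\,\tau\le\sqrt{V\tau}$, so $\|g_j\|_q\le C\sqrt{V\tau}$. For $j<s$ we have $g_j=(1-\omega)^{s-j}g_s$. Now \eqref{eq:rosen} yields
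\[
\|\Sigma\|_q\le C\Bigl(\omega\sum_j\|g_j\|_q^2\Bigr)^{1/2}+C\Bigl(\omega\sum_j\|g_j\|_q^q\Bigr)^{1/q}
\le C\sqrt{V\tau(1+\omega t)}.
\]
Because $\tau(1+\omega t)\le2t$, we conclude that
\begin{equation}
\Bigl\|\sum_rc_r\eta_{r-1}\Bigr\|_q\le C\sqrt{Vt/N}.
\label{eq:term2}
\end{equation}

\paragraph{The second-order memory error.}
In this step we condition on $X$, and all bounds are uniform in $X$. Put $\bar\rho_r=\rho_r-\E\rho_r$. It is a function of the cells at time $r-1$. By \eqref{eq:rho} and the binomial moment bounds, $\|\bar\rho_r\|_{2q}\le C/N$.

A cell has covariance $(1-\omega)^l\Var Z^1_j$ between times $j$ and $j+l$. Concavity of $y(1-y)$ gives $\Var Z^1_{j+l}\ge(1-\omega)^l\Var Z^1_j$. So its correlation is at most $(1-\omega)^{l/2}$, where we take the correlation of a constant to be zero.

For a pair of binary variables, the absolute correlation equals the maximal correlation, that is, the largest correlation between functions of the two variables. For independent pairs, the maximal correlation of the two vectors is the largest of the individual values \citep{witsenhausen1975}. Let $\cF_j$ be generated by the cells up to time $j$, and let it be trivial for $j\le0$. By the Markov property,
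\[
\|\E[\bar\rho_r\mid\cF_{r-1-l}]\|_2\le Ce^{-\omega l/2}/N.
\]
Interpolating with the $L^{2q}$ bound gives the bound $Ce^{-c\omega l}/N$ in $L^q$.

Let $\lambda=\lceil1/\omega\rceil$, and write $\bar\rho_r=\sum_{i\ge0}d_{r,i}$, where
\[
d_{r,i}=\E[\bar\rho_r\mid\cF_{r-1-i\lambda}]-\E[\bar\rho_r\mid\cF_{r-1-(i+1)\lambda}],
\qquad\|d_{r,i}\|_q\le Ce^{-ci}/N.
\]
For fixed $i$, and $r$ in one residue class modulo $\lambda$, the $d_{r,i}$ are martingale differences. Apply \eqref{eq:burk} and sum over $i$. A class with $t'$ members in the window contributes at most $C\sqrt{t'}/N$. By Cauchy--Schwarz, the $\lambda$ classes together contribute at most $C\sqrt{\lambda t}/N$. Restore the means using \eqref{eq:rho}, and average over $X$. Since $\lambda\le2V/\beta$,
\begin{equation}
\Bigl\|\sum_r\rho_r\Bigr\|_q\le CN^{-k}t+\frac{C\sqrt{Vt}}{N\sqrt\beta}.
\label{eq:term3}
\end{equation}

\paragraph{Rounding.}
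The sum $\sum_r(Y_r-p_r)$ equals $(A_s-A_{s+t})/R$ plus a martingale with increments bounded by $1/R$. By \eqref{eq:burk}, its $L^q$ norm is at most $1+C\sqrt t/R$. Adding this to \eqref{eq:term1}, \eqref{eq:term2}, and \eqref{eq:term3} proves \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
At each step, draw a Bernoulli$(X_t)$ bit and feed it to the tangent neuron. The resulting transition probabilities are affine in $X_t$. If $X\in\cX(u,V)$, the bit sequence belongs to $\cX(u,4V)$.

Apply Proposition~\ref{prop:linear} at level $4V$, with $q=2$, $R=1$, $N=n-1$, and an integer $k>1/a$. Take $\beta=\eps/(2C)$, where $C$ is the constant in \eqref{eq:linear}. For small $\eps$ we have $N\ge N_0$ and $N^{-k}\le\beta$. The term $\phi'(u)\sum_r(X_r-u)$ and the additive $1$ are both $O(\sqrt{Vt})$ in $L^2$. Therefore
\[
\Bigl\|\sum_r(Y_r-\phi(u))\Bigr\|_2\le\eps t+C'\Bigl(1+\frac1{n\sqrt\eps}\Bigr)\sqrt{Vt},
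\]
which is \eqref{eq:spec} with the stated gain.
\end{proof}

\section{Propagation Through a Network}
\label{app:network}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Fix $k$. Use the same $N$, $R$, and $\beta$ in all layers, with $N$ large, $\beta$ small, and $N^{-k}\le\beta$. Constants below depend only on the ANN, $C_0$, and $k$. Put
\[
\Gamma=1+\frac1{N^2\beta},\qquad q_\ell=2^{L+1-\ell},\qquad
S^\ell=\sum_{r=s+1}^{s+t}(\widehat a^\ell_r-a^\ell).
\]
Let $J_\ell=\partial a^\ell/\partial a^{\ell-1}$ be the Jacobian of layer $\ell$ at the ANN activations. We claim that there are constants $C_\ell$ and times $s_\ell$ such that
\begin{equation}
\|S^\ell\|_{q_\ell}\le C_\ell\bigl(\beta t+\sqrt{\Gamma^\ell t}\bigr)\qquad(s\ge s_\ell,\ t\ge1).
\label{eq:induct}
\end{equation}
For $\ell=0$ this follows from the assumption on the inputs, after enlarging $C_0$.

Suppose it holds for $\ell-1$, and consider unit $j$ of layer $\ell$. Its nominal input is $u=\frac12+(W^\ell a^{\ell-1}+b^\ell)_j/(2D_\ell)$. This lies in $[0,1]$, because the nominal rates of layer $\ell-1$ lie in $[0,1]$ and so $a^{\ell-1}$ is a convex combination of decoded spike patterns. The centered input sum of the unit is $(W^\ell S^{\ell-1})_j/(2D_\ell)$. Its $L^{2q_\ell}$ norm is at most $C'(\beta t+\sqrt{\Gamma^{\ell-1}t})$ for some $C'\ge1$.

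When $\beta\le(C')^{-2}$, hypothesis \eqref{eq:hyp} therefore holds with $V=(C')^2\Gamma^{\ell-1}$. Give the layer the refresh probability $\omega_\ell=\beta/V$. The unit's randomness is independent of its input, since the network is feedforward. Proposition~\ref{prop:linear}, divided by $\alpha_\ell$, gives
\begin{equation}
\|S^\ell-J_\ell S^{\ell-1}\|_{q_\ell}\le C\bigl(\beta t+\vartheta\sqrt{\Gamma^{\ell-1}t}+1\bigr)
\label{eq:layer}
\end{equation}
for $s\ge s_\ell:=s_{\ell-1}+\lceil\omega_\ell^{-1}\log(1/\omega_\ell)\rceil$. Since $\vartheta\le4\sqrt\Gamma$ and $J_\ell$ is bounded, \eqref{eq:induct} follows. As $\Gamma\le2/\beta$, the total warm-up satisfies
\begin{equation}
s_L\le C\,\Gamma^{L-1}\beta^{-1}\log(1/\beta).
\label{eq:warm}
\end{equation}

For part (a), take $k>1/a$, $R=1$, $N=n-1$, and $\beta=\eps/(2C_L)$. For small $\eps$ all the conditions above hold. Divide \eqref{eq:induct} by $t=T$ and use \eqref{eq:warm}.

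For part (b), put $\lambda=\min(n_T/T^{1/4},\log T)$, so that $\lambda\to\infty$. Choose
\begin{equation}
k=2,\qquad R=\lfloor\lambda^{1/3}\rfloor,\qquad N+1=\lfloor\lambda^{2/3}T^{1/4}\rfloor,\qquad\beta=\lambda^{-1/3}T^{-1/2}.
\label{eq:choice}
\end{equation}
Then $(N+1)R\le n_T$, $N^2\beta\to\infty$, $\beta\sqrt T\to0$, $\vartheta\to0$, and $\Gamma\to1$. At $t=T$, the right side of \eqref{eq:layer} is $o(\sqrt T)$ in every layer. Hence
\[
\|S^L-J_L\cdots J_1S^0\|_2=o(\sqrt T),
\]
and $J_L\cdots J_1=DF(x)$. The warm-up bound follows from \eqref{eq:warm}. For independent Bernoulli inputs, $S^0$ has mean zero and covariance $T\operatorname{diag}(x_i(1-x_i))$, which gives \eqref{eq:crb}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Assume (i), and use the parameters \eqref{eq:choice} in Proposition~\ref{prop:linear} with $V=1$. For $t\le T$ and large $T$, the right side of \eqref{eq:linear} is at most $1+C(2\beta\sqrt T+\vartheta)\sqrt t$. This proves (ii).

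Assume (ii). Split a window of any length $t$ into pieces of length $T$ and one shorter piece. The left side of \eqref{eq:linear} is then at most
\[
(t/T)(1+\eta_T\sqrt T)+1+\eta_T\sqrt t.
\]
So the neuron implements $\phi$ at level $1$ with bias $\eps_T=T^{-1}+\eta_TT^{-1/2}$ and gain at most $(\|\phi'\|_\infty+1+\eta_T)^2$. The gain is bounded, so Theorem~\ref{thm:law}(a) gives $n_T^2\eps_T\ge c$. Since $\eps_T=o(T^{-1/2})$, statement (i) follows.
\end{proof}

\section{LLM Usage Disclosure}
This manuscript, including its theorems and proofs, was produced by a large language model.

\end{document}
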